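# Multiple Randomization Designs in Equilibrium: Estimating the Effect of a Full Launch

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple randomization designs assign treatments to buyer–seller pairs. Their design-based theory assumes "local interference" and targets effects at the treated shares used in the experiment. A platform deciding on a launch needs the effect of treating every pair, after the market has returned to equilibrium. We show that one pair-level experiment can estimate this effect nonparametrically. In our model each agent responds to an average of contributions from its partners, and these contributions depend in turn on the partners' responses. All response functions are unknown and may differ across pairs. With $I$ buyers, $J$ sellers and $n=\min(I,J)$, we give a design and an estimator whose expected error is of order $\Delta+\{\log(I+J)/n\}^{1/3}$, where $\Delta$ measures a failure of overlap. No design and estimator can improve on the order $\Delta+n^{-1/3}$. We show that $\Delta=0$ under local interference and in broad classes of matching markets.

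## 1 Introduction

Platforms run randomized experiments to decide whether to launch a change for everyone. In a marketplace, a launch alters the environment of every participant. Buyers respond to the change, sellers respond to the buyers, and buyers respond again. An experiment produces one equilibrium of this process, whereas the decision depends on two others: the one in which every pair is treated, and the one in which no pair is.

Multiple randomization designs (MRDs), proposed by Bajari et al. (2023) and Johari et al. (2022), vary the treatment across buyer–seller pairs. Masoero et al. (2021) developed their finite-population theory under *local interference*, where a pair's outcome depends on its own treatment and on the treated shares of its row and column. They point to two unresolved issues. The effect of a full launch requires extrapolation from their simple design. It is also unclear how far local interference can be relaxed. That assumption stops spillovers after one step, so it excludes the feedback described above.

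This paper addresses both issues for estimation. We replace each agent's treated share by an *exposure* that is determined in equilibrium, so that every treatment can affect every outcome. We show that

1. a single non-adaptive experiment estimates the full-launch effect, without knowledge of any response function or any similarity between agents;
2. its error is minimax optimal over all designs and estimators, up to a logarithmic factor; and
3. the overlap condition it relies on cannot be dropped, and holds in standard market models.

The idea is to find a copy of the launched market inside the experiment. A random score gives each of a set of agents a random exposure. By chance, some of them receive the exposure they would have after a launch. Such agents can be recognized by self-consistency: what they receive from one another, on treated pairs, matches what they receive from the whole market. They are not a representative sample. However, an agent's own row or column reveals its chance of being selected, so the sample can be reweighted. Both steps depend on randomizing pairs.

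Recent work on MRDs develops randomization tests (Liu et al., 2025), regression adjustment (Sudijono et al., 2026) and regression-based inference (Tian et al., 2026), all under local interference. A separate literature studies equilibrium. Wager and Xu (2021) and Munro et al. (2021) estimate marginal effects when spillovers pass through a few market-wide quantities. Munro (2025) estimates global effects when allocation follows a known cutoff mechanism. Shirani and Bayati (2024) use outcomes observed over time. Here the equilibrium has one unknown coordinate per agent, the equations defining it are unknown, and the market is observed once.

Several of our ingredients are borrowed. The design develops the additive score rule sketched in Section 6 of Masoero et al. (2021). The weights are inverse generalized propensity scores (Hirano and Imbens, 2004), obtained from a regression discontinuity. Computing counterfactual equilibria from bilateral shares is standard in trade when elasticities are known (Dekle et al., 2008). To control dependence, we adapt the principle that differential privacy implies generalization (Dwork et al., 2015; Bassily et al., 2016). Conflicts between exposures also underlie the minimax bounds of Kandiros et al. (2026) for network experiments.

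The closest work is of two kinds. Johari et al. (2022) and Chawla and Syrgkanis (2026) analyze two-sided randomization in a parametric equilibrium model. Their estimators reduce bias, but do not remove it in balanced markets. Menzel (2025) studies fixed populations with heterogeneous equilibrium responses. He estimates effects contingent on the realized assignment, and shows that global effects can be unidentified from one experiment without further structure. We give a nonparametric structure under which pair-level experiments do recover the global effect, and determine the optimal rate.

## 2 Experiments in Marketplaces: Equilibrium Interference

There are $I$ buyers, indexed by $i$, and $J$ sellers, indexed by $j$. Put $n=\min(I,J)$ and $N=I+J$. The letters $a,b$ denote agents on either side. The side opposite to $a$ is $\partial a$, and its size is $n_a$.

Each pair receives a treatment $w_{ij}=w_{ji}$. Control is $0$ and the treatment of interest is $1$. The design also uses two treatments, $-$ and $+$, to move exposures down and up. In the *binary case* these are simply $0$ and $1$. They may instead be separate interventions, such as a demotion and a promotion in search rankings.

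**Assumption 2.1 (Equilibrium Interference).** There are constants $M\ge2$ and $\rho\in(0,1)$, a closed interval $\mathcal S\subseteq[-M,M]$, and fixed functions $g_{ab}(w,\cdot)$ on $\mathcal S$ and $f_{ij}(w,\cdot,\cdot)$ on $\mathcal S^2$. These functions are bounded by $M$ and are $M$-Lipschitz in each real argument. Under the assignment $\mathbf w$, the exposures $z=z(\mathbf w)$ and the outcomes satisfy
$$
z_a=\Phi_{\mathbf w}(z)_a:=\frac1{n_a}\sum_{b\in\partial a}g_{ab}(w_{ab},z_b),\qquad y_{ij}(\mathbf w)=f_{ij}(w_{ij},z_i,z_j).
$$
In addition:

(a) *Stability.* There are functions $\varphi_a$ on $\mathcal S$, with difference quotients in $[1/M,M]$, such that every $\Phi_{\mathbf w}$ maps $\mathcal S^N$ into itself and is a $\rho$-contraction for the metric $d(z,z')=\max_a|\varphi_a(z_a)-\varphi_a(z_a')|$.

(b) *Relevance.* $\Phi_+(z)_a-\Phi_-(z)_a\ge1/M$ for all $a$ and $z$, where $\Phi_w$ refers to the assignment that gives every pair $w$.

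Stability makes the equilibrium unique. We call $g_{ab}$ the *contribution* of $b$ to $a$. Write $\mathbf W$ for the experimental assignment and $Z=z(\mathbf W)$.

**Assumption 2.2 (Measurement).** The experimenter records
$$
Y_{ij}=\tilde f_{ij}(W_{ij},Z_i,Z_j),\qquad G_{ab}=\alpha_a\,\tilde g_{ab}(W_{ab},Z_b).
$$
The factors $\alpha_a>0$ are unknown and may depend on $\mathbf W$. The triples $(\tilde f_{ij},\tilde g_{ij},\tilde g_{ji})$ are random functions with means $(f_{ij},g_{ij},g_{ji})$. They are independent across pairs and independent of the design, and they obey the same bounds and Lipschitz conditions as their means.

Only the relative sizes of the contributions to an agent need to be measured, and these may be noisy. Each function is observed at a single point.

**Example 2.3 (Local interference).** In the binary case, take $g_{ab}(w,z)=w$. Then $z_a$ is the treated share of agent $a$, and $G_{ab}=W_{ab}$ is known. This is local interference, with outcomes Lipschitz in the two shares.

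**Example 2.4 (Multiplicative markets).** Suppose the volume of trade between $i$ and $j$ is
$$
v_{ij}(w_{ij})\,A_i(z_i)\,A_j(z_j),\qquad\text{where}\quad z_a=\frac1{n_a}\sum_{b\in\partial a}v_{ab}(w_{ab})A_b(z_b).
$$
The affinities $v_{ij}(w)=v_{ji}(w)\ge0$ are bounded and need have no structure. The exposure $z_a$ measures the opportunities open to $a$. The bounded function $A_a>0$ describes how $a$ adjusts its availability, effort or spending.

Suppose the maps $\Phi_{\mathbf w}$ preserve $\mathcal S^N$ for an interval $\mathcal S\subset(0,\infty)$, and the elasticities $d\log A_a/d\log z$ lie in $[-\rho,\rho]$. Then stability holds with $\varphi_a=\log$. Recorded volumes serve as both $G_{ij}$ and $G_{ji}$, with $\alpha_a=A_a(Z_a)$, even if they carry independent bounded multiplicative errors of mean one. The outcome $f_{ij}$ can be the volume or any other Lipschitz metric.

The steady state of Johari et al. (2022, Theorem 1) is the case $A_a(z)=c_a/(d_a+z)$, with observed customer and listing types as the agents. The model of Choo and Siow (2006) is the case $A_a(z)=\{(z^2+4c_a)^{1/2}-z\}/2$. We assume neither form.

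## 3 Staircase Designs

**Definition 3.1 (Staircase Design).** Fix $p\in(0,1/2]$ and a background assignment $\mathbf w^{\rm bg}$. Independently, each agent draws an arm $\Gamma_a\in\{0,1,{\rm bg}\}$, with probabilities $p,p,1-2p$, and a score $X_a$ uniform on $[0,1]$. Set
$$
W_{ij}=\begin{cases}
w&\text{if }\Gamma_i=\Gamma_j=w\in\{0,1\},\\
w^{\rm bg}_{ij}&\text{if }\Gamma_i=\Gamma_j={\rm bg},\\
+&\text{if }\Gamma_i\ne\Gamma_j\text{ and }X_i+X_j>1,\\
-&\text{if }\Gamma_i\ne\Gamma_j\text{ and }X_i+X_j\le1.
\end{cases}
$$

For $p=1/2$, with agents sorted by arm and then by score, a typical assignment is
$$
\left(\begin{array}{ccc|ccc}
0&0&0&-&-&+\\0&0&0&-&+&+\\0&0&0&+&+&+\\\hline
-&-&+&1&1&1\\-&+&+&1&1&1\\+&+&+&1&1&1
\end{array}\right).
$$
Pairs within arm $w$ show how agents interact under treatment $w$. Pairs across arms move exposures.

The background may be drawn at random beforehand. If it is all control, the experiment alters an expected share of at most $4p$ of the pairs. Unlike Masoero et al. (2021), we do not fix the number of treated pairs exactly.

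## 4 Estimation for Staircase Designs

We define the estimand (Section 4.1), construct the estimator (Section 4.2), bound its error (Section 4.3), and prove matching lower bounds (Section 4.4). All proofs are in the appendix.

### 4.1 Causal Estimand and Overlap

For $w\in\{0,1\}$, let $z^w$ be the equilibrium when every pair receives $w$. The full-launch effect is
$$
\tau=\bar y^1-\bar y^0,\qquad \bar y^w=\frac1{IJ}\sum_{i,j}f_{ij}(w,z_i^w,z_j^w).
$$

**Definition 4.1 (Overlap Deficit).** Let $\mu_a(\gamma,x)=\mathbb E[Z_a\mid\Gamma_a=\gamma,X_a=x]$, and let $R_a^w$ be the interval with endpoints $\mu_a(w,0)$ and $\mu_a(w,1)$. The overlap deficit is
$$
\Delta=\max_{w\in\{0,1\}}\max\Big\{\frac1I\sum_i{\rm dist}(z_i^w,R_i^w),\ \frac1J\sum_j{\rm dist}(z_j^w,R_j^w)\Big\}.
$$

Thus $\Delta=0$ when each agent's counterfactual exposure lies in the range spanned by its own score. The experimenter need not know where in that range it lies.

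### 4.2 An Estimator of the Full-Launch Effect

Put
$$
h=(\log N/n)^{1/3},\qquad r=\lceil h^{-2}\rceil,\qquad K=1+\Big\lceil\frac{\log(1/h)}{1-\rho}\Big\rceil .
$$
The bound $\rho$ is the only model constant that the estimator uses. If $h>1/4$, set $\hat\tau=0$. Otherwise let $H=[h,1-h]$, and for $u\in H$ define the density
$$
\kappa(x\mid u)=\frac{\mathbf 1\{x\in H\}\,e^{-|x-u|/h}}{\int_He^{-|x'-u|/h}\,dx'}.
$$

Fix $w\in\{0,1\}$, and call the agents in arm $w$ *probes*. Independently, give each probe buyer a uniform odd number in $\{1,\dots,2K\}$, and each probe seller a uniform even number in that set. The *fold* $F_k$ consists of the probes with number $k$.

We draw *panels* $P_1,\dots,P_{2K}$, each a multiset of $r$ agents. The panel $P_1$ consists of $r$ independent uniform draws from $F_1$. Given $P_{k-1}$, compute for each $a\in F_k$
$$
\hat Z_a=\frac1{n_a}\sum_{b\in\partial a}G_{ab},\qquad
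\hat z_a^{(k)}=\frac1r\sum_{b\in P_{k-1}}G_{ab},\qquad
\hat D_a=\frac1{n_ah}\sum_{\substack{b\in\partial a:\ \Gamma_b\ne w,\\|X_a+X_b-1|\le h}}s_{ab}G_{ab},
$$
where $s_{ab}=1$ if $X_a+X_b>1$ and $s_{ab}=-1$ otherwise.

Up to the factor $\alpha_a$, the first quantity measures the exposure that $a$ has. The second measures the exposure it would have in a market resembling the previous panel, with every pair given $w$. The third estimates the slope of its exposure in its score, from the discontinuity along its own row or column. Now set
$$
\hat x_a=\text{the point of $H$ nearest to }\ X_a+\frac{\hat z_a^{(k)}-\hat Z_a}{\hat D_a},\qquad\omega_a=\kappa(X_a\mid\hat x_a).
$$
The factor $\alpha_a$ cancels. The number $\hat x_a$ estimates the score that $a$ would need, and $\omega_a$ is large when $a$ happened to draw that score.

The panel $P_k$ consists of $r$ independent draws from $F_k$, with probabilities proportional to $\omega_a$. Finally,
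$$
\hat y^w=\frac1{r^2}\sum_{i\in P_{2K-1}}\sum_{j\in P_{2K}}Y_{ij},\qquad\hat\tau=\hat y^1-\hat y^0.
$$
For degenerate cases, put $\omega_a=0$ if $\hat D_a\le0$, draw uniformly if all weights in a fold vanish, and put $\hat y^w=0$ if a fold is empty.

### 4.3 Finite Population Error Bound

**Theorem 4.2.** Consider a staircase design in a market satisfying Assumptions 2.1 and 2.2. There is a constant $C$, depending only on $M$, $\rho$ and $p$, such that
$$
\mathbb E|\hat\tau-\tau|\le C\left\{\Delta+\Big(\frac{\log(I+J)}{\min(I,J)}\Big)^{1/3}\right\}.
$$

The population is fixed, and the treatment effect need not be small. By Jensen's inequality, the bound also holds for the average of $\hat\tau$ over repeated draws of the folds and panels.

The main difficulty is that sample splitting does not create independence here. Through the equilibrium, every score affects the data in every fold. Each such effect is of order $1/n$, but a direct perturbation bound multiplies it by $1/h$ at each of the $2K$ stages. We show instead that the *distribution* of the earlier panels barely depends on any one later score.

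### 4.4 Lower Bounds for All Designs

**Theorem 4.3.** Consider the binary case with no measurement error, and fix $M\ge2$ and $\rho\in(0,1)$. There is $c>0$, depending only on $\rho$, such that the following hold for every distribution of $\mathbf W$ and every estimator $\tilde\tau$.

(a) For each $D\in[0,1]$, some market satisfying Assumption 2.1, with $\Delta\le D$ under every staircase design, has
$$
\mathbb E|\tilde\tau-\tau|\ge c\,(D+n^{-1/3}).
$$

(b) Some market with Lipschitz local interference (Example 2.3) has $\mathbb E|\tilde\tau-\tau|\ge cN^{-1/3}$.

(c) If $\tilde\tau$ does not use the contributions $G$, some market satisfying Assumption 2.1, with $\Delta=0$, has $\mathbb E|\tilde\tau-\tau|\ge c$.

Theorem 4.2 and part (a) show that **the minimax error over markets with deficit at most $D$ is of order $D+n^{-1/3}$, up to a factor $(\log N)^{1/3}$**. In particular, no other design avoids the cost of a failure of overlap.

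By part (b), the exponent $1/3$ is already unavoidable under local interference when the two sides have comparable size. In that case, given overlap, equilibrium feedback does not change the exponent. Part (c) shows that some information on contributions is necessary.

## 5 Examples

Under local interference, $\mu_a(1,1)=1=z_a^1$ and $\mu_a(0,0)=0=z_a^0$. Hence $\Delta=0$ for every staircase design. For multiplicative markets we have the following result.

**Proposition 5.1.** Consider Example 2.4 under Assumptions 2.1 and 2.2, and let $\lambda>1$. Suppose one of the following holds.

(a) *Congestion.* Treatments are binary, $v_{ij}(1)=\lambda v_{ij}(0)$, and all elasticities lie in $[-\rho,-\rho_0]$ for some $\rho_0>0$. The background is drawn by independent fair coins.

(b) *Heterogeneous effects, with feedback of either sign.* We have $v_{ij}(0)/\lambda\le v_{ij}(1)\le\lambda v_{ij}(0)$. For some $\Lambda>\lambda^{1/(1-\rho)}$, also $v_{ij}(+)\ge\Lambda v_{ij}(0)$ and $v_{ij}(-)\le v_{ij}(0)/\Lambda$. The background is all control.

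Then there is $c>0$, not depending on $I$ or $J$, such that $p,h\le c$ implies $\Delta=0$ with probability at least $1-1/N$ over the background. Consequently, for any fixed $p\le c$,
$$
\mathbb E|\hat\tau-\tau|=O\big((\log N/n)^{1/3}\big).
$$

Part (a) applies to the model of Johari et al. (2022) with many observed types, at any fixed ratio of demand to supply and for a proportional lift of any fixed size. Part (b) also covers strategic complementarity, where a launch moves an agent further than treating all of its own pairs would. In that design all but a small fixed share of pairs stay in control.

## 6 Extensions and future work

The results have three main limitations. Exposures are scalar, and vector exposures would require several independent ways of moving each agent. Interactions are dense, and Assumption 2.2 does not cover sparse counts whose sampling distribution changes with the equilibrium. Finally, the guarantees concern rates: the constants are not optimized, and we report no simulations.

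Two further questions are whether the logarithm in Theorem 4.2 can be removed, and whether additional smoothness yields faster rates and a central limit theorem.

# Appendix

## A Proofs for Staircase Designs

In Appendices A and B, the constants $C$, $c$ and those in $O(\cdot)$ depend only on $M,\rho,p$. Since $\hat\tau$ and $\tau$ are bounded, we may assume that $h$ is smaller than any such constant. We use
$$
1/n\le\log N/n=h^3,\qquad K\le C\log(1/h)\le C\log N.
$$
Fix $w\in\{0,1\}$. By scale invariance, take $\alpha_a=1$. An agent's *label* is its arm and score. "Side $k$" is the side containing $F_k$. For a vector indexed by one side, $\|\cdot\|_1$ is the average absolute entry. An average over an empty set is zero.

### A.1 Perturbations of the equilibrium

**Lemma A.1.** The following hold with $C$ depending only on $M$ and $\rho$.

(i) For $z\in\mathcal S^N$, $\|z(\mathbf w)-z\|_\infty\le C\|\Phi_{\mathbf w}(z)-z\|_\infty$.

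(ii) Suppose $\mathbf w'$ and $\mathbf w$ differ only on pairs involving a set $U$ of agents, and $U$ contains a share at most $\nu$ of each side. Let $\tilde z_b=z_b(\mathbf w)$ for $b\notin U$, and $\tilde z_b=\Phi_{\mathbf w'}(z(\mathbf w))_b$ for $b\in U$. Then $\|z(\mathbf w')-\tilde z\|_\infty\le C\nu$.

*Proof.* Contraction gives $d(z(\mathbf w),z)\le d(\Phi_{\mathbf w}(z),z)/(1-\rho)$, which implies (i). For each $b$, the averages defining $\Phi_{\mathbf w'}(\tilde z)_b$ and $\tilde z_b$ differ only in the terms indexed by $U$. They therefore differ by at most $2M\nu$, and (ii) follows from (i). ∎

In particular, changing the label of one buyer or one seller moves every other exposure by at most $C/I$ or $C/J$, respectively.

### A.2 Exposure as a function of the score

For a probe $a$, write $Z_a(x)$, $\hat Z_a(x)$ and $\hat D_a(x)$ for the values obtained when $X_a$ is replaced by $x$ and the equilibrium is recomputed.

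Let $\mathcal E_0$ be the event that every fold has at least $pn/(2K)$ members, and that the non-probes with scores in any interval of length $2h$ form a share at most $Ch$ of their side. This event does not involve the probes' scores.

**Lemma A.2.** There are a constant $c_0>0$ and an event $\mathcal E\subseteq\mathcal E_0$, of probability at least $1-C/N$, on which every probe $a$ satisfies:

(i) $c_0\le\hat D_a(x)\le C$ for $x\in H$;

(ii) $c(u-x)-Ch^2\le\hat Z_a(u)-\hat Z_a(x)\le C(u-x)+Ch^2$ for $0\le x\le u\le1$;

(iii) $|\hat Z_a(u)-\hat Z_a(x)-\hat D_a(x)(u-x)|\le C\{(u-x)^2+h^2\}$ for $x,u\in H$;

(iv) $|\hat Z_a(x)-Z_a(x)|\le Ch$ for all $x$, and $|Z_a(x)-\mu_a(w,x)|\le Ch$ for $x\in\{0,1\}$.

*Proof.* Each probabilistic claim below fails with probability $O(1/N)$. The bound on fold sizes follows from Chernoff's inequality.

Fix the label of $b$. By Lemma A.1, $Z_b$ is a function of the other labels whose squared bounded differences sum to $O(1/n)$. McDiarmid's inequality and a union bound give the second half of (iv), and also
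$$
|Z_b-\mu_b(\Gamma_b,X_b)|\le Ch\quad\text{for all }b.\tag{A.1}
$$

Moving $X_b$ from $y$ to $y'$ changes an expected share at most $|y-y'|$ of the treatments of $b$, and moves its partners' exposures by $O(1/n)$. Hence
$$
|\mu_b(\gamma,y)-\mu_b(\gamma,y')|\le C|y-y'|+C/n.
$$
The same modulus of continuity applies to
$$
\psi_a^\pm(y)=\frac1{n_a}\sum_{b\in\partial a}\sum_{\gamma\ne w}\mathbb P(\Gamma_b=\gamma)\,g_{ab}\big(\pm,\mu_b(\gamma,y)\big).
$$
By relevance, $\psi_a:=\psi_a^+-\psi_a^-$ takes values in $[1/(2M),2M]$.

Fix an interval $U\subseteq[0,1]$. The variables
$$
\mathbf 1\{\Gamma_b\ne w,\ X_b\in U\}\,\tilde g_{ab}\big(\pm,\mu_b(\Gamma_b,X_b)\big),\qquad b\in\partial a,
$$
are independent and bounded, with variances $O(|U|)$. Their average has mean $\int_U\psi_a^\pm$. By Bernstein's inequality, outside an event of probability $N^{-5}$, it deviates from this mean by at most
$$
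C\big(\sqrt{|U|h^3}+h^3\big)\le C(h|U|+h^2).
$$
The same deviation bound holds with $g$ in place of $\tilde g$, and for the average of $\mathbf 1\{X_b\in U\}$.

Take a union bound over $a$ and over intervals with endpoints in $N^{-1}\mathbb Z$. Each grid cell then contains a share $O(h^2)$ of either side, so the bounds extend to all intervals. This gives the rest of $\mathcal E_0$. Using (A.1), we obtain for all $a$ and $U$
$$
\frac1{n_a}\sum_{b\in\partial a:\ \Gamma_b\ne w,\ X_b\in U}\tilde g_{ab}(\pm,Z_b)=\int_U\psi_a^\pm+O(h|U|+h^2),\tag{A.2}
$$
and likewise for $g$.

Raising the score of $a$ from $x$ to $u$ switches from $-$ to $+$ exactly its pairs with non-probes whose scores lie in $(1-u,1-x]$. At either score, every partner's exposure is within $O(1/n)$ of its realized value. By (A.2), both $Z_a(u)-Z_a(x)$ and $\hat Z_a(u)-\hat Z_a(x)$ equal
$$
\int_{1-u}^{1-x}\psi_a+O\big(h(u-x)+h^2\big).\tag{A.3}
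$$
Similarly, $\hat D_a(x)=\psi_a(1-x)+O(h)$ for $x\in H$. These two facts imply (i)–(iii).

At the realized score, $\hat Z_a-Z_a$ is, given the labels, an average of independent bounded centered variables. It is $O(h)$ for all $a$ by Hoeffding's inequality. Equation (A.3) extends this bound to every $x$. ∎

### A.3 Uniform sampling bounds

Let $\mathcal C_k$ be the convex hull of the vectors $(\tilde g_{ab}(w,t))_{a\in\text{side }k}$, where $b$ ranges over the other side and $t$ over $\mathcal S$.

**Lemma A.3.** (i) Let $\phi_a$ be functions on $[-M,M]$ that are bounded by $C$, are $C$-Lipschitz, and depend at most on $\tilde f$ and $\tilde g$. Then
$$
\mathbb E\sup_{z\in\mathcal C_k}\Big|\operatorname*{avg}_{a\in F_k}\phi_a(z_a)-\operatorname*{avg}_{a\in\text{side }k}\phi_a(z_a)\Big|\le Ch.
$$

(ii) For either side,
$$
\mathbb E\sup_{z\in\mathcal S^N}\operatorname*{avg}_{a\in\text{side}}\Big|\frac1{n_a}\sum_{b\in\partial a}(\tilde g_{ab}-g_{ab})(w,z_b)\Big|\le Ch.
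$$

*Proof.* (i) Condition on $\tilde f$ and $\tilde g$. Let $m$ be the size of the side and $q=p/K$. The indicators $B_a=\mathbf 1\{a\in F_k\}$ are independent Bernoulli($q$) variables. Let $e_a$ be independent random signs. Symmetrization, and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) applied to $\phi_a-\phi_a(0)$, give
$$
\mathbb E\sup_{z\in\mathcal C_k}\Big|\sum_a(B_a-q)\phi_a(z_a)\Big|\le C\sqrt{qm}+C\,\mathbb E\sup_{z\in\mathcal C_k}\Big|\sum_ae_aB_az_a\Big|.
$$
The last supremum may be restricted to the vectors generating $\mathcal C_k$. Restricting $t$ to a grid of mesh $1/N$ costs $O(1)$ and leaves $O(N^2)$ vectors. The sub-Gaussian maximal inequality then bounds the right side by $C\sqrt{qm\log N}$.

Dividing by $qm$ gives at most $C\sqrt{Kh^3}\le Ch$. Replacing the divisor $qm$ by $|F_k|$ costs at most $C\,\mathbb E\big||F_k|/(qm)-1\big|\le C/\sqrt{qm}\le Ch$.

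(ii) Write the absolute values as a maximum over signs, and restrict each $z_b$ to a grid of mesh $1/N$, at a cost of $O(1/N)$. What remains is the maximum of at most $(CN)^N$ averages, each of $IJ$ independent bounded centered variables. Its expectation is at most $C\sqrt{N\log N/(IJ)}\le Ch$. ∎

## B Proof of Theorem 4.2

The proof has three steps.

- **Step 1** shows that an agent's weight, integrated over its own score, has mass close to one and concentrates on the desired exposure.
- **Step 2** shows that averages over a fold behave like these integrals.
- **Step 3** shows that the panels follow a contracting iteration towards $z^w$.

Throughout, we replace $\hat D_a$ in the estimator by $\max(\hat D_a,c_0)$. This changes nothing on $\mathcal E$, so it alters the expected error by $O(1/N)$. Let $\Pi_a$ denote projection onto $R_a^w$. For $x,u,u'\in H$, the kernel satisfies
$$
\kappa(x\mid u)\le\frac2he^{-|x-u|/h},\qquad|\log\kappa(x\mid u)-\log\kappa(x\mid u')|\le\frac{2|u-u'|}h.\tag{B.1}
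$$

### B.1 Step 1: calibration of the weights

**Lemma B.1.** Let $k\ge2$ and $a\in F_k$. Let $\omega_a(x)$ be the weight obtained when $X_a$ is replaced by $x$, with $P_{k-1}$ held fixed. On $\mathcal E$,
$$
\int_0^1\omega_a(x)\,dx=1+O(h),\qquad\int_0^1\omega_a(x)\,\big|Z_a(x)-\Pi_a\hat z_a^{(k)}\big|\,dx\le Ch.
$$

*Proof.* Put $t=\hat z_a^{(k)}$. By Lemma A.1, replacing $X_a$ changes $t$ by $O(1/n)=O(h^2)$. Define $u\in H$ and a number $e$ as follows.

- If $t<\hat Z_a(h)$, let $u=h$ and $e=t-\hat Z_a(h)<0$.
- If $t>\hat Z_a(1-h)$, let $u=1-h$ and $e=t-\hat Z_a(1-h)>0$.
- Otherwise, let $u=\inf\{x\in H:\hat Z_a(x)\ge t\}$ and $e=0$.

By Lemma A.2(ii), $t=\hat Z_a(u)+e+O(h^2)$ in all three cases.

Take $x\in H$, put $s=|x-u|$, and let $\hat x$ be the value of $\hat x_a$ at score $x$. By Lemma A.2(i) and (iii), $\hat x$ is the projection onto $H$ of
$$
u+e/\hat D_a(x)+O(s^2+h^2).
$$
The projection of $u+e/\hat D_a(x)$ is $u$. Therefore
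$$
|\hat x-u|\le C(s^2+h^2).\tag{B.2}
$$

If $x<u$, then $e\ge0$, and Lemma A.2(ii) gives $t-\hat Z_a(x)\ge cs-Ch^2$. Since $c_0\le\hat D_a(x)\le C$ and $u\in H$, we get $\hat x-x\ge cs-Ch^2$, with new constants. The case $x>u$ is symmetric. Thus
$$
|\hat x-x|\ge cs-Ch^2.\tag{B.3}
$$

By (B.1) and (B.3), both $\omega_a(x)$ and $\kappa(x\mid u)$ are at most $Ch^{-1}e^{-cs/h}$. Together with (B.1) and (B.2), this yields
$$
|\omega_a(x)-\kappa(x\mid u)|\le Ch^{-2}(s^2+h^2)e^{-cs/h}.
$$
The right side has integral $O(h)$, which proves the first claim.

The number $\hat Z_a(u)$ is within $O(h^2)$ of the projection of $t$ onto $[\hat Z_a(h),\hat Z_a(1-h)]$. By Lemma A.2(ii) and (iv), the endpoints of this interval are within $O(h)$ of those of $R_a^w$. Hence $|Z_a(x)-\Pi_at|\le C(s+h)$. Integrating against the bound on $\omega_a(x)$ proves the second claim. ∎

### B.2 Step 2: decoupling the folds

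The next lemma is a version of the transfer theorems of adaptive data analysis. Its useful feature is that $\varepsilon$ is not multiplied by the largest weight $B$.

**Lemma B.2.** Let $X$ be uniform on $[0,1]^m$. Let $T$ take values in a finite set, with conditional law $Q_X$. For $j\le m$, let
$$
\xi_j(x,t)=\omega_j(x,t)\big(1,\phi_j(x,t)\big)\in\mathbb R^2,
$$
where $0\le\omega_j\le B$, $\int\omega_j\,dx_j\le1$ and $|\phi_j|\le1$. Suppose $B\ge1$ and $\varepsilon,\eta\le1$. Suppose also that, whenever $x$ and $x'$ differ in a single coordinate $l$,
$$
Q_x(E)\le e^\varepsilon Q_{x'}(E)+\delta\quad\text{for all }E,\tag{B.4}
$$
$$
\|\xi_j(x,t)-\xi_j(x',t)\|\le\eta\,\omega_j(x',t)\quad\text{for all }j\ne l.\tag{B.5}
$$
Put $\bar\xi_j=\xi_j-\int\xi_j\,dx_j$ and $\Xi=m^{-1}\sum_j\bar\xi_j$. Then
$$
\mathbb E\|\Xi(X,T)\|\le C\big(\varepsilon+\sqrt{B/m+\eta}+B\sqrt\delta\big).
$$

*Proof.* The first coordinate of $\Xi$ shows that $m^{-1}\sum_j\omega_j\le1+\|\Xi\|$. For $x,x'$ as in the statement, (B.5) therefore gives
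$$
\|\Xi(x,t)-\Xi(x',t)\|\le\beta+\eta\|\Xi(x',t)\|,\qquad\beta:=CB/m+2\eta.\tag{B.6}
$$
Applying (B.4) to the positive and negative parts of a function $\psi$ gives
$$
Q_x\psi\le Q_{x'}\psi+2\varepsilon\,Q_{x'}|\psi|+2\delta\|\psi\|_\infty.\tag{B.7}
$$

Let $x^j$ be $x$ with coordinate $j$ set to zero, and define
$$
\psi_j(x,t)=\langle\bar\xi_j(x,t),\Xi(x^j,t)\rangle+\|\bar\xi_j(x,t)\|\big(\beta+\eta\|\Xi(x^j,t)\|\big).
$$
Then $|\psi_j|\le CB^2$. By (B.6),
$$
V^2:=\mathbb E\|\Xi(X,T)\|^2\le\frac1m\sum_j\mathbb E\,\psi_j(X,T).
$$

Given $X$, draw $T^j$ from $Q_{X^j}$, so that $X_j$ is independent of $(X^j,T^j)$. Use (B.7) to replace $T$ by $T^j$, and then integrate over $X_j$. Since $\int\bar\xi_j\,dx_j=0$ and $\int\|\bar\xi_j\|\,dx_j\le3$,
$$
\mathbb E\,\psi_j(X,T)\le C\big\{\beta+(\varepsilon+\eta)\,\mathbb E\|\Xi(X^j,T^j)\|+B^2\delta\big\}.
$$
By (B.4) and (B.6), $\mathbb E\|\Xi(X^j,T^j)\|\le C(V+\beta+B\delta)$. Hence $V^2\le C\{\beta+(\varepsilon+\eta)V+B^2\delta\}$, and the claim follows. ∎

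We also use the composition theorem of Dwork, Rothblum and Vadhan (2010); see Dwork and Roth (2014, Theorem 3.20). It concerns two laws for a sequence of $\ell$ draws whose conditional probabilities, given any past, are within a factor $e^{\varepsilon_0}$ of each other. It states that, for every $\delta\in(0,1)$, the two laws satisfy (B.4) with
$$
\varepsilon=\varepsilon_0\sqrt{2\ell\log(1/\delta)}+\ell\varepsilon_0(e^{\varepsilon_0}-1).\tag{B.8}
$$

**Lemma B.3.** Let $k\ge2$. For $a\in F_k$, let $\phi_a$ be a function on $\mathcal S$ that is bounded by $C$ and $C$-Lipschitz. It may depend on $\tilde f$, $\tilde g$, the labels, the folds and $P_1,\dots,P_{k-1}$. Suppose that changing one score in $F_k$, with these panels fixed, changes each $\phi_a$ by at most $C/n$ uniformly. Then
$$
\mathbb E\Big|\operatorname*{avg}_{a\in P_k}\phi_a(Z_a)-\operatorname*{avg}_{a\in F_k}\phi_a\big(\Pi_a\hat z_a^{(k)}\big)\Big|\le Ch.
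$$

*Proof.* Rescale so that $|\phi_a|\le1$. The complement of $\mathcal E$ contributes $O(1/N)$. Condition on $\tilde f$, $\tilde g$, the arms, the folds and all scores outside $F_k$. These determine $\mathcal E_0$, which we assume holds. The scores in $F_k$ remain independent and uniform. Let $T=(P_1,\dots,P_{k-1})$.

*Sensitivity of the weights.* Change the score of one agent $b\in F_k$, holding $T$ fixed. Consider $a\ne b$ in a fold $F_l$ with $2\le l\le k$. No treatment involving $a$ changes, because pairs of probes always receive $w$. All exposures other than that of $b$ move by $O(1/n)$. Consequently:

- $\hat Z_a$ moves by $O(1/n)$, since $b$ supplies at most one of its $n_a$ terms;
- $\hat z_a^{(l)}$ moves by $O(1/n)$, since $b\notin P_{l-1}$;
- $\hat D_a$ moves by $O(1/n)$, since it involves only non-probes, and at most $Cn_ah$ of them.

The denominator in $\hat x_a$ is at least $c_0$, so $\hat x_a$ moves by $O(1/n)$. By (B.1), $\omega_a$ changes by a factor within $e^{\pm C/(nh)}$. This holds for all values of the scores in $F_k$.

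*Applying Lemma B.2.* The sensitivity bound allows us to use (B.8) for $T$, with
$$
\varepsilon_0=\frac C{nh}=\frac{Ch^2}{\log N},\qquad\ell\le2Kr\le\frac{C\log N}{h^2},\qquad\delta=h^4.
$$
This gives (B.4) with $\varepsilon\le Ch$.

Put $\omega_a'=\omega_a/\max\{1,\int\omega_a(x)\,dx\}$ and $\xi_a=\omega_a'\cdot(1,\phi_a(Z_a))$. The sensitivity bound gives (B.5) with $\eta=C/(nh)\le Ch^2$. We may take $B=2/h$, and then $B/|F_k|\le CK/(nh)\le Ch^2$. Lemma B.2 yields $\mathbb E\|\Xi\|\le Ch$.

*Conclusion.* Let $\nu=\operatorname{avg}_{a\in F_k}\phi_a(\Pi_a\hat z_a^{(k)})$. On $\mathcal E$, Lemma B.1 gives $\omega_a=\omega_a'(1+O(h))$ and
$$
\int\xi_a\,dX_a=\big(1,\phi_a(\Pi_a\hat z_a^{(k)})\big)+O(h).
$$
Therefore
$$
\operatorname*{avg}_{a\in F_k}\omega_a\cdot\big(1,\phi_a(Z_a)\big)=(1,\nu)+O(h+\|\Xi\|).
$$
Let $\nu'$ be the conditional mean of $\phi_a(Z_a)$ for one draw into $P_k$. Then $|\nu'|\le1$ and $\nu'\operatorname{avg}\omega_a=\operatorname{avg}\omega_a\phi_a(Z_a)$. It follows that $|\nu'-\nu|\le C(h+\|\Xi\|)$. The average of $r$ independent draws differs from $\nu'$ by at most $r^{-1/2}\le h$ in expectation. ∎

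### B.3 Step 3: final result

For $k\ge2$, extend the definition
$$
\hat z_a^{(k)}=\operatorname*{avg}_{b\in P_{k-1}}\tilde g_{ab}(w,Z_b)
$$
to every $a$ on side $k$, whether or not this quantity is observed. Then $\hat z^{(k)}\in\mathcal C_k$. Define a map from vectors on either side to vectors on the other by
$$
\Psi(z)_a=\frac1{n_a}\sum_{b\in\partial a}g_{ab}(w,\Pi_bz_b).
$$

Let $2\le k<2K$, and fix $a$ on side $k+1$. Apply Lemma B.3 with $\phi_b=\tilde g_{ab}(w,\cdot)$, and then Lemma A.3(i) with $\phi_b\circ\Pi_b$. Average over $a$ and apply Lemma A.3(ii). The result is
$$
\mathbb E\big\|\hat z^{(k+1)}-\Psi(\hat z^{(k)})\big\|_1\le Ch.\tag{B.9}
$$
Let $z^{(k)}$ be the restriction of $z^w$ to side $k$. The equilibrium equations and the definition of $\Delta$ give
$$
\big\|z^{(k+1)}-\Psi(z^{(k)})\big\|_1\le M\Delta.\tag{B.10}
$$

The map $\Psi$ has entries in $\mathcal S$ and satisfies $\|\Psi z-\Psi z'\|_\infty\le M\|z-z'\|_1$. Because $\varphi_b$ is increasing, $\Pi_b$ does not increase distances measured through $\varphi_b$. So $\Psi$ contracts $d$ by the factor $\rho$ on vectors with entries in $\mathcal S$. It follows that
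$$
\|\Psi^lz-\Psi^lz'\|_1\le C\rho^l\|z-z'\|_1\qquad(l\ge0).
$$
Telescoping (B.9) and (B.10) now gives
$$
\mathbb E\|\hat z^{(k)}-z^{(k)}\|_1\le C(\rho^{k-2}+h+\Delta).
$$
For $k\in\{2K-1,2K\}$ we have $\rho^{k-2}\le\rho^{K-1}\le h$. Apply Lemma A.3(i) to the functions $t\mapsto|\Pi_at-z_a^w|$, which are at most $|t-z_a^w|+{\rm dist}(z_a^w,R_a^w)$. For these two values of $k$, we obtain
$$
\mathbb E\operatorname*{avg}_{a\in F_k}\big|\Pi_a\hat z_a^{(k)}-z_a^w\big|\le C(h+\Delta).\tag{B.11}
$$

Now use Lemma B.3 and (B.11) twice. First take $k=2K$ and
$$
\phi_j(t)=\operatorname*{avg}_{i\in P_{2K-1}}\tilde f_{ij}(w,Z_i,t),
$$
which meets the sensitivity condition by Lemma A.1. Then take $k=2K-1$ and $\phi_i(t)=\operatorname{avg}_{j\in F_{2K}}\tilde f_{ij}(w,t,z_j^w)$. Together these give
$$
\mathbb E\Big|\hat y^w-\operatorname*{avg}_{i\in F_{2K-1},\ j\in F_{2K}}\tilde f_{ij}(w,z_i^w,z_j^w)\Big|\le C(h+\Delta).
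$$

Given their sizes, the two folds are independent simple random samples, and they are independent of $\tilde f$. When both sizes are at least $pn/(2K)$, the last average has mean $\bar y^w$ and variance $O(K/n)=O(h^2)$. Hence $\mathbb E|\hat y^w-\bar y^w|\le C(h+\Delta)$. Adding the bounds for $w=0$ and $w=1$ proves the theorem. ∎

## C Proof of Theorem 4.3

We bound the average error under priors on markets, drawn independently of the design.

Let the variables $\zeta$ below be independent with density $q(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$. We have $\|(\sqrt q)'\|_2=2\pi$, and squared Hellinger distance is subadditive over products. So shifting a vector of such variables by a vector $s$ changes its law by at most $2\pi\|s\|_2$ in total variation.

We use the two-point bound: if two data laws are within $1/2$ in total variation and their estimands differ by $\beta$, every estimator has average absolute error at least $\beta/4$. For $\beta\le1/4$, put ${\rm tent}(u)=(\beta-|u|)_+$. Let $\sigma_0,\sigma_1$ be independent fair bits. Write $\bar w_a$ for the treated share of agent $a$, and $\bar w$ for the overall treated share.

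**A family of markets.** By symmetry, assume $I=n$. Let $\theta_0=\min(\rho,1/2)$ and $|\theta|\le\theta_0$. Take $\mathcal S=[-2,2]$ and
$$
g_{ij}(w,t)=w+\theta t,\qquad g_{ji}(w,t)=w.
$$
Stability and relevance hold. The equilibrium is $z_j=\bar w_j$ and $z_i=\bar w_i+\theta\bar w$, so $z_i^1=1+\theta$ and $z_i^0=0$.

Sellers have no overlap deficit. For a buyer, there are $u_1,\dots,u_4\in[0,1]$ such that $R_i^1$ has endpoints $p+\theta u_1$ and $1+\theta u_2$, and $R_i^0$ has endpoints $\theta u_3$ and $1-p+\theta u_4$. Hence $\Delta\le|\theta|$ always, and $\Delta=0$ when $\theta\le0$.

**Part (a).** Let
$$
f_{ij}=\zeta_i+\sigma_1\,{\rm tent}(z_i-1-\theta)+\sigma_0\,{\rm tent}(z_i),
$$
so that $\tau=\beta(\sigma_1-\sigma_0)$. Condition on $\theta$, on $\mathbf W$ and on any other randomness in the design. These determine $G$.

Let $U_w$ be the number of buyers with $|Z_i-z_i^w|<\beta$. For either value of the other bit, flipping $\sigma_w$ changes the law of the data by at most $2\pi\beta\sqrt{U_w}$. The conditional average error is therefore at least $\beta/4$ whenever
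$$
2\pi\beta\sqrt{\min(U_0,U_1)}\le1/2.\tag{C.1}
$$

First take $\theta=\min(D,\theta_0)$ and $\beta=\theta/2$. If $\bar W\le1/2$ then $U_1=0$, and otherwise $U_0=0$. So (C.1) always holds, and the average error is at least $\theta_0D/8$.

Next take $\theta$ uniform on $[-\theta_0,0]$. Given $\mathbf W$, the differences $Z_i-z_i^0$ and $Z_i-z_i^1$ are affine in $\theta$, with slopes $\bar W$ and $\bar W-1$. One of these slopes has absolute value at least $1/2$. For the corresponding $w$,
$$
\mathbb E[U_w\mid\mathbf W]\le4\beta n/\theta_0.
$$
By Markov's inequality, (C.1) holds with probability at least $1/2$ when $\beta=cn^{-1/3}$ and $c$ is small. The average error is then at least $\beta/8$. The larger of the two bounds proves (a).

**Part (b).** Take $\theta=0$ and
$$
f_{ij}=\zeta_i+\zeta_j+\sigma_1\,{\rm tent}(\bar w_i-1)+\sigma_0\,{\rm tent}(\bar w_j).
$$
Again $\tau=\beta(\sigma_1-\sigma_0)$. Let $U_1=sI$ be the number of rows with treated share above $1-\beta$, and $U_0=tJ$ the number of columns with treated share below $\beta$.

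Consider the pairs where these rows and columns meet. At most $\beta sIJ$ of them are controls, and at most $\beta tIJ$ are treated. Thus $st\le\beta(s+t)$, which gives $\min(s,t)\le2\beta$ and $\min(U_0,U_1)\le2\beta N$. Condition (C.1) therefore holds for every assignment when $\beta=cN^{-1/3}$, and the argument of part (a) applies.

**Part (c).** Let $f_{ij}=\zeta+z_i/2$, with a single common $\zeta$. Let $\theta$ be equally likely to be $0$ or $-\beta$, where $\beta=\min\{\theta_0,1/(2\pi)\}$. Given $\mathbf W$, the outcomes are determined by $\zeta+\theta\bar W/2$, so the two laws are within $\pi\beta\le1/2$. Since $\tau=(1+\theta)/2$, the average error is at least $\beta/8$. ∎

## D Proof of Proposition 5.1

Let $z^{\rm bg}=z(\mathbf w^{\rm bg})$. Apply Lemma A.1(ii) with $U$ the set of agents in arms $0$ and $1$. An agent in $U$ with score $1$ almost surely receives $+$ with every partner outside $U$. With score $0$, it receives $-$ with all of them. Taking expectations,
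$$
|\mu_a(w,1)-\Phi_+(z^{\rm bg})_a|+|\mu_a(w,0)-\Phi_-(z^{\rm bg})_a|\le C(p+1/n),
$$
with $C$ independent of $p$. It therefore suffices to find a constant $\chi>0$ such that, coordinatewise and for both $w$,
$$
\Phi_-(z^{\rm bg})+\chi\le z^w\le\Phi_+(z^{\rm bg})-\chi.\tag{D.1}
$$

**Case (a).** For $s\in[1,\lambda]$, the map $s\Phi_0$ is a convex combination of $\Phi_0$ and $\Phi_1$. It preserves $\mathcal S^N$ and is a contraction in logarithms. Call its fixed point $z[s]$.

Let $s<s'$ and $R=s'/s$. By the elasticity bounds, $s'\Phi_0$ maps the set $\{z\in\mathcal S^N:z[s]\le z\le Rz[s]\}$ into its subset on which $z\ge R^{1-\rho}z[s]$. So $z[s']$ lies in that subset. Applying the map once more, and using the upper bound $-\rho_0$ on elasticities, gives
$$
z[s]\le z[s']\le R^\nu z[s],\qquad\nu=1-\rho_0(1-\rho)<1.
$$

With $\bar s=(1+\lambda)/2$ and $\bar z=z[\bar s]$, it follows that
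$$
\Phi_0(\bar z)=\bar s^{-1}\bar z<\bar s^{-\nu}\bar z\le z^0\le z^1\le(\lambda/\bar s)^\nu\bar z<(\lambda/\bar s)\bar z=\Phi_1(\bar z).
$$
The strict inequalities have constant margins, since $\mathcal S$ is bounded away from zero.

Under fair coins, $\mathbb E\,\Phi_{\mathbf w^{\rm bg}}(\bar z)=\bar z$. Hoeffding's inequality and Lemma A.1(i) give $\|z^{\rm bg}-\bar z\|_\infty\le Ch$ with probability at least $1-1/N$. This proves (D.1) for small $h$.

**Case (b).** Here $z^{\rm bg}=z^0$, with $\Phi_+(z^0)\ge\Lambda z^0$ and $\Phi_-(z^0)\le z^0/\Lambda$. Contraction in logarithms gives
$$
\|\log z^1-\log z^0\|_\infty\le\frac{\log\lambda}{1-\rho}<\log\Lambda.
$$
This proves (D.1).

In both cases the error bound follows from Theorem 4.2, applied conditionally on the background. ∎
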